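\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\K}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}

\title{Set Systems with a Unique Uniform-Dividend Value\\ Are Asymptotically Rare but Dense}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The uniform-dividend value (UD-value) of an incomplete cooperative game is unique when the known coalitions are closed under intersection. On the basis of experiments, \v{C}ern\'y suggested that it is eventually unique for the majority of all set systems, and asked when uniqueness occurs.

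We study set systems on $n$ players that contain the empty and the grand coalition, and we disprove this prediction. For large $n$, the proportion of systems with a unique UD-value is at most $2^{-2^{3n/4}}$. Uniqueness also fails with probability tending to one when coalitions are known independently with any probability $p$ such that $2^np(1-p)\to\infty$.

Our main theorem goes in the opposite direction. For an absolute constant $\alpha>0$ and all large $n$, \emph{every} set system can be turned into one with a unique UD-value by adding or deleting at most a fraction $e^{-\alpha n^{2/5}}$ of the $2^n$ coalitions. The number of systems with a unique UD-value is $2^{(1-o(1))2^n}$, whereas only $2^{o(2^n)}$ systems are intersection-closed. Almost every system with a unique UD-value differs from every intersection-closed system in at least $(\frac12-o(1))2^n$ coalitions.
\end{abstract}

\section{Introduction}

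A cooperative game $v$ on a set $N$ of $n$ players is described by its \emph{dividends} $d_v(T)$, the numbers for which $v(S)=\sum_{T\subseteq S}d_v(T)$ holds for every coalition $S$. In these terms the Shapley value~\cite{Shapley} is
\[
\phi_i(v)=\sum_{T\ni i}\frac{d_v(T)}{|T|}.
\]
In an \emph{incomplete game}~\cite{Willson,CernyGrabisch}, the worth $v(S)$ is available only for $S$ in a set system $\K$, and the dividends can no longer be recovered. The R-value~\cite{Calvo} puts the dividends of the missing coalitions equal to zero. The value of B\'eal et al.~\cite{Beal}, designed for intersection-closed $\K$, gives each missing coalition the worth of its smallest known superset.

\v{C}ern\'y~\cite{Cerny} proposed a third principle: coalitions that have the same known supersets should receive the same dividend. The Shapley value of a game completed in this way is the \emph{uniform-dividend value}, or \emph{UD-value}. He proved that it is unique on intersection-closed systems. There it equals the average Shapley value of the extensions with nonnegative dividends, whenever such extensions exist.

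The principle makes sense on any set system, but it may leave the payoffs open. Take $N=\{1,2,3,4\}$, and suppose we know only that $\emptyset$, $\{1,2\}$, $\{1,3\}$ and $N$ have worth zero. For any real $\lambda$, we may assign the dividend
\begin{itemize}
\item $\lambda$ to $\{1\}$,
\item $-\lambda/2$ to each of $\{2\}$, $\{1,2\}$, $\{3\}$ and $\{1,3\}$,
\item $\lambda/10$ to each of the other ten nonempty coalitions.
\end{itemize}
This respects both the data and the principle, and it pays player $4$ the arbitrary amount $3\lambda/8$.

On other systems, the freedom in the dividends cancels in the payoffs. We call a set system \emph{determinate} if its UD-value is unique. \v{C}ern\'y found $15$ determinate systems on four players that are not intersection-closed. By sampling, he estimated the share of such systems at $23\%$ for five players and $72\%$ for six. He inferred that determinate systems eventually form the majority, and left it as an open problem to understand when uniqueness occurs~\cite[Sections 2 and 5]{Cerny}. The reach of the UD-value depends on the answer, since only $2^{o(2^n)}$ set systems are intersection-closed~\cite{Alekseev}.

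We show that the inference is false, and that determinate systems are nevertheless abundant. Let $\rho_n$ be their proportion among the $2^{2^n-2}$ set systems containing $\emptyset$ and $N$. There is a constant $\alpha>0$ such that, for all large $n$,
\begin{equation}\label{eq:main}
2^{3n/4}\ \le\ \log_2(1/\rho_n)\ \le\ e^{-\alpha n^{2/5}}\,2^n .
\end{equation}
Thus $\rho_n$ tends to zero doubly exponentially, yet there are $2^{(1-o(1))2^n}$ determinate systems. The second inequality comes from a stronger statement. One can fix the status, known or unknown, of a vanishing fraction of the coalitions so that the UD-value is unique \emph{whatever the status of all the others}.

Section~\ref{sec:det} expresses uniqueness through Owen's multilinear extension~\cite{Owen}. Section~\ref{sec:construction} contains the main construction. It starts from an exact cancellation on ten players, makes such cancellations much more frequent than their side effects, and then takes a product. The last step borrows the idea of the tribes example of Ben-Or and Linial~\cite{BenOr}. In Section~\ref{sec:comparison} we compare determinate systems with all set systems, with random systems of other densities, and with intersection-closed systems.

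Two other lines of work are related. Dubey~\cite{Dubey} characterized, by a rank condition, the set systems on which a different extension of the Shapley value is well defined. Amer, Derks and Gim\'enez~\cite{Amer} described the games that no semivalue can tell apart; see also~\cite{Fried}. On the systems of our main theorem, any two admissible completions of an incomplete game are inseparable in their sense.

\section{Determinate Set Systems}\label{sec:det}

Throughout, a \emph{set system} on $N$ is a family $\K\subseteq 2^N$ with $\emptyset,N\in\K$, and all games vanish at $\emptyset$. An intersection-closed set system is called a \emph{closure system}. A \emph{down-set} is a family closed under taking subsets, and an \emph{up-set} is a family closed under taking supersets. We omit the braces around singletons.

The \emph{closure} $c(X)$ of $X\subseteq N$ is the intersection of the members of $\K$ that contain $X$. We call $X$ \emph{closed} if $c(X)=X$. The closed coalitions form the smallest closure system containing $\K$. We denote it by $\cC(\K)$ and note that it has the same closure operator as $\K$. The \emph{class} of $X$ is
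\[
[X]=\{Y\subseteq N: c(Y)=c(X)\}.
\]

\begin{definition}
A game is \emph{$\K$-uniform} if its dividends are constant on each class. A \emph{UD-value} of $v\colon\K\to\R$ is the Shapley value of a $\K$-uniform game that agrees with $v$ on $\K$. The system $\K$ is \emph{determinate} if every $v$ has exactly one UD-value.
\end{definition}

The following fact holds because the equations for the dividends are triangular with respect to inclusion.

\begin{lemma}[{\cite[proof of Proposition 2]{Cerny}}]\label{lem:cerny}
If $\cL$ is a closure system, every $v\colon\cL\to\R$ with $v(\emptyset)=0$ has exactly one $\cL$-uniform extension.
\end{lemma}

The $\K$-uniform extensions of a game on $\K$ are therefore parametrized by their worths on $\cC(\K)\setminus\K$. We need to know which of these worths affect the payoffs. Fix a closure system $\cL$. For variables $z=(z_i)_{i\in N}$, write $z^Y=\prod_{i\in Y}z_i$ and define
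\begin{equation}\label{eq:W}
g_X(z)=\frac1{|[X]|}\sum_{Y\in[X]}z^Y,\qquad
W_S(z)=\sum_{X\supseteq S}(-1)^{|X\setminus S|}g_X(z).
\end{equation}
We write $g_X(t)$ and $W_S(t)$ for the restrictions to the diagonal $z=(t,\dots,t)$. Let $a(S)\in\R^N$ be given by
\[
a_i(S)=\int_0^1\frac{\partial W_S}{\partial z_i}(t,\dots,t)\,dt .
\]
A coalition $S\in\cL$ is \emph{essential} if $a(S)\ne0$.

\begin{proposition}\label{prop:criterion}
Every $\cL$-uniform game $w$ satisfies
\begin{equation}\label{eq:rep}
\sum_{X\subseteq N}d_w(X)z^X=\sum_{S\in\cL}w(S)W_S(z)
\qquad\text{and}\qquad
\phi(w)=\sum_{S\in\cL}w(S)a(S).
\end{equation}
A set system $\K$ is determinate if and only if it contains all essential coalitions of $\cC(\K)$.
\end{proposition}

\begin{proof}
The dividends are constant on classes, so we may replace $z^X$ by $g_X(z)$ in the first sum. Substituting $d_w(X)=\sum_{S\subseteq X}(-1)^{|X\setminus S|}w(S)$ turns this sum into $\sum_{S\subseteq N}w(S)W_S(z)$. If $S$ is not closed, choose $j\in c(S)\setminus S$. For $S\subseteq X\subseteq N\setminus j$, the coalitions $X$ and $X\cup j$ have the same closure, so their terms in~\eqref{eq:W} cancel and $W_S=0$. (This is the usual cancellation for closure operators; see~\cite{Rota}.) The first identity follows. Differentiating in $z_i$ and integrating along the diagonal, as in~\cite{Owen}, gives the second.

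Now take $\cL=\cC(\K)$. By Lemma~\ref{lem:cerny}, the worths $w(S)$ for $S\in\cL\setminus\K$ can be chosen freely. The vector $\phi(w)$ is independent of this choice exactly when $a(S)=0$ for all such $S$.
\end{proof}

The proof also shows that on a system which is not determinate, every incomplete game has infinitely many UD-values.

We shall build closure systems by two operations.

\begin{lemma}\label{lem:operations}
\begin{enumerate}
\item Let $\cL_1,\dots,\cL_r$ be closure systems on disjoint player sets. Their \emph{product} $\{S_1\cup\dots\cup S_r:S_i\in\cL_i\}$ is a closure system. Its classes are the products of classes, and $W_{S_1\cup\dots\cup S_r}=W_{S_1}\cdots W_{S_r}$.
\item Let $\cI$ be a closure system on $N$, and let $\cU$ be an up-set with $\emptyset\notin\cU$. Then
\[
\cI\langle\cU\rangle=\cI\cup(2^N\setminus\cU)
\]
is a closure system. In it, every $X\notin\cU$ is alone in its class, and the class of $X\in\cU$ is the intersection of its $\cI$-class with $\cU$.
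\end{enumerate}
\end{lemma}

\begin{proof}
In a product, closures are computed separately in each factor, so both sums in~\eqref{eq:W} factorize.

For the second part, $2^N\setminus\cU$ is a down-set, so it contains the intersection of any of its members with any coalition. Hence $\cI\langle\cU\rangle$ is a closure system. If $X\notin\cU$, all subsets of $X$ are closed, so $[X]=\{X\}$. If $X\in\cU$, all supersets of $X$ lie in $\cU$, so its closure is the same as in $\cI$.
\end{proof}

\section{Construction of Determinate Systems}\label{sec:construction}

By Proposition~\ref{prop:criterion}, we should look for a closure system in which almost every coalition is closed but almost none is essential. These requirements pull against each other: in $2^N$, every coalition is essential. Our main result says that they can be met together.

\begin{theorem}\label{thm:dense}
There is a constant $\alpha>0$ such that, for all sufficiently large $n$, there are a closure system $\cL$ on $n$ players and a family $\cO\subseteq\cL\setminus\{\emptyset,N\}$ with
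\[
|\cO|\ge\bigl(1-e^{-\alpha n^{2/5}}\bigr)2^n
\]
for which every $\K$ with $\cL\setminus\cO\subseteq\K\subseteq\cL$ is determinate.

In particular, there are $2^{(1-o(1))2^n}$ determinate systems, and for large $n$ every set system differs from a determinate one in at most $e^{-\alpha n^{2/5}}2^n$ coalitions.
\end{theorem}

The proof rests on the following notion.

\begin{definition}
A closed coalition $S$ is \emph{neutral} if $W_S(t)=0$ for all $t$.
\end{definition}

If two of the parts $S_i$ of a coalition in a product are neutral, then by the product rule the whole gradient of $W_S$ vanishes on the diagonal, and $S$ is not essential. We first exhibit one neutral coalition. We then build a closure system in which neutral coalitions greatly outnumber the non-closed ones.

\subsection{A neutral coalition on ten players}

Let $G=\{1,\dots,10\}$ and $B=\{6,\dots,10\}$. The letter $J$ always denotes a subset of $\{1,\dots,5\}$, and we write $12$ for $\{1,2\}$ and so on. Consider the closure system
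\[
\cI^*=\{\emptyset\}\cup\{B\cup J: J=\emptyset,1,2,3,12,13,23,45,12345\}.
\]
Define down-sets $\Gamma_J\subseteq2^B$ as in Table~\ref{tab:ten} for the ten sets $J$ listed there, and put $\Gamma_J=2^B$ for all other $J$. Since $\Gamma_J$ grows with $J$, the family
\[
\cU^*=\{J\cup(B\setminus Z): J\subseteq\{1,\dots,5\},\ Z\in\Gamma_J\}
\]
is an up-set. It does not contain $\emptyset$. Let $\cL^*=\cI^*\langle\cU^*\rangle$. A star will mark the classes and polynomials of this system.

\begin{table}[ht]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
$J$ & Members of $\Gamma_J$ & $c(B\cup J)$ & $\sum_{X\in[B\cup J]^*}t^{|X|}$\\
\midrule
$\emptyset$ & $\emptyset$ & $B$ & $t^5$\\
$1,2,3$ & $\emptyset,\{6\},\{7\}$ & $B\cup J$ & $t^6+2t^5$\\
$12,13,23$ & $\emptyset$, the five singletons, & $B\cup J$ & $t^7+5t^6+3t^5$\\
 & $\{6,7\},\{6,8\},\{6,9\}$ & &\\
$4,5,45$ & $\emptyset$ & $B\cup45$ & $t^7+2t^6$\\
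\bottomrule
\end{tabular}
\caption{The down-sets $\Gamma_J$ and the eight classes of $\cL^*$ that they determine by Lemma~\ref{lem:operations}.}
\label{tab:ten}
\end{table}

\begin{proposition}\label{prop:ten}
The coalition $B$ is neutral in $\cL^*$.
\end{proposition}

\begin{proof}
The signs $(-1)^{|J|}$ of the ten listed sets sum to $1-5+4=0$. The signs of the remaining sets $J$ therefore also sum to zero, and all of these sets satisfy $c(B\cup J)=G$. Hence, for any function $\gamma(J)$ that depends only on the class $[B\cup J]^*$,
\begin{equation}\label{eq:eight}
\sum_J(-1)^{|J|}\gamma(J)=\gamma(\emptyset)-\sum_{J=1,2,3}\gamma(J)+\sum_{J=12,13,23}\gamma(J)-\gamma(45).
\end{equation}
Taking $\gamma(J)=g^*_{B\cup J}(t)$, we obtain
\[
W^*_B(t)=t^5-3\cdot\frac{t^6+2t^5}{3}+3\cdot\frac{t^7+5t^6+3t^5}{9}-\frac{t^7+2t^6}{3}=0.\qedhere
\]
\end{proof}

Two members of the class $[B\cup12]^*$ will play a special role:
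\[
T^+=B\cup\{1,2\},\qquad T^-=T^+\setminus\{6,7\}.
\]
They have sizes $7$ and $5$. Among the coalitions in the eight classes of Table~\ref{tab:ten}, the only superset of $T^+$ is $T^+$ itself. Likewise, the only subset of $T^-$ is $T^-$ itself, because $J\subseteq12$ and $\{6,7\}\subseteq Z\in\Gamma_J$ force $J=12$ and $Z=\{6,7\}$.

\subsection{Many neutral coalitions}

\begin{proposition}\label{prop:block}
For every sufficiently large integer $h$, there is a closure system on $100h+10$ players in which a fraction at most $2e^{-h/50}$ of all coalitions are not closed, and a fraction at least $2^{-15}h^{-1/2}$ of all coalitions are neutral.
\end{proposition}

We add to $G$ a set $V$ of $m$ new players, and we keep a coalition closed unless the players of $V$ absent from it form an atypical set. For a typical coalition $S$ with $S\cap G=B$, the sum $W_S(t)$ then splits into three parts. One is an explicit polynomial, and one vanishes by Proposition~\ref{prop:ten}. In the third, a single class occurs with a very large multiplicity, so a small adjustment of that class can cancel the first part exactly.

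Put
\[
m=100h,\qquad k=50h,\qquad \ell'=49h,\qquad \ell=40h,\qquad M=\binom{k-1}{\ell},
\]
and fix $V_1\subseteq V$ with $|V_1|=2\ell$. Define the down-sets
\[
\Delta_{\min}=\{Z\subseteq V:|Z|\le\ell\},\qquad \Delta_{\max}=\Delta_{\min}\cup2^{V_1}.
\]
For $\cD\subseteq2^V$, let $f_{\cD}(t)=\sum_{Z\in\cD}t^{m-|Z|}$. The polynomial to be cancelled is
\[
P(t)=t^5(1-t)^5\sum_{j=\ell'+1}^{k}(-1)^j\binom kj t^{m-j}.
\]
The next lemma provides the adjustment.

\begin{lemma}\label{lem:tuning}
For all sufficiently large $h$, there are down-sets $\Delta_{\min}\subseteq\Delta^-\subseteq\Delta\subseteq\Delta^+\subseteq\Delta_{\max}$ such that $|\Delta^+\setminus\Delta|=|\Delta\setminus\Delta^-|$ and
\begin{equation}\label{eq:tuning}
t^7f_{\Delta^+\setminus\Delta}(t)-t^5f_{\Delta\setminus\Delta^-}(t)=-\frac{9|\Delta|}{M}P(t).
\end{equation}
\end{lemma}

\begin{proof}
Choose $V_2\subseteq V_1$ with $|V_2|=78h$. In $V_1\setminus V_2$, choose distinct players $u$ and $u_i$ for $\ell'-4\le i\le k+1$. This is possible once $h+7\le2h$. Start with the down-set
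\[
\Delta_{\min}\ \cup\ 2^{V_2}\ \cup\ \bigcup_{i=\ell'-4}^{k+1}\{Z\cup u_i: Z\subseteq V_2,\ |Z|\le i-1\}.
\]
There are $\binom{78h}{\ell}\ge M$ sets $Z\cup u$ with $Z\subseteq V_2$ and $|Z|=\ell$. None lies in this down-set, but all their proper subsets do. Adding a suitable number of them, we get a down-set $\Delta\subseteq\Delta_{\max}$ whose size is divisible by $M$.

The right-hand side of~\eqref{eq:tuning} is now a polynomial $\sum_s b_st^s$ with integer coefficients, where $m-k+5\le s\le m-\ell'+9$. Let $H$ be the binary entropy function. We have $|\Delta|\le2^{100h}$ and $\binom kj\le\binom{50h}{h}$ for $j>\ell'$, so Stirling's formula gives
\begin{equation}\label{eq:demand}
|b_s|\le\frac{9\cdot2^{100h}\cdot32\binom{50h}{h}}{\binom{50h-1}{40h}}
=2^{(100+50H(1/50)-50H(1/5)+o(1))h}\le2^{72h}
\end{equation}
for large $h$. Here $50H(1/50)<7.1$ and $50H(1/5)>36$.

Fix $i$ with $\ell'-4\le i\le k+1$, and let $Z\subseteq V_2$. If $|Z|=i-1$, then $Z\cup u_i$ is a maximal member of $\Delta$ and lies outside $\Delta_{\min}$. If $|Z|=i$, then $Z\cup u_i$ lies in $\Delta_{\max}\setminus\Delta$, and all its proper subsets lie in $\Delta$. Call such sets \emph{removable} and \emph{addable}, respectively. For each $i$ and large $h$, the number of sets of either kind is at least
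\begin{equation}\label{eq:supply}
\binom{78h}{50h+1}=2^{(78H(50/78)+o(1))h}\ge2^{73h},
\end{equation}
since $78H(50/78)>73.4$.

For each $s$ with $b_s>0$, choose $b_s$ addable sets of size $m+7-s\in[\ell'-2,k+2]$. Let $\Delta^+$ be $\Delta$ together with all of them. For each $s$ with $b_s<0$, choose $|b_s|$ removable sets of size $m+5-s\in[\ell'-4,k]$. Let $\Delta^-$ be $\Delta$ without them. These choices are possible by~\eqref{eq:demand} and~\eqref{eq:supply}. Both families are down-sets, and~\eqref{eq:tuning} holds. Setting $t=1$ and using $P(1)=0$ gives $|\Delta^+\setminus\Delta|=|\Delta\setminus\Delta^-|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
(Construction) For $X\subseteq G$ and $Z\subseteq V$, write $(X,Z)$ for the coalition $X\cup(V\setminus Z)$. Thus $Z$ records the absent players. On $V$, take the closure system
\[
\cL_V=\{V\}\cup\{V\setminus Z:Z\notin\Delta_{\max}\}.
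\]
In $\cL_V$, the coalitions $V\setminus Z$ with $Z\in\Delta_{\max}$ form one class, and all other classes are singletons. Let $\cI$ be the product of $\cL^*$ and $\cL_V$. With the down-sets of Lemma~\ref{lem:tuning}, define
\[
\Delta_X=\begin{cases}\Delta^-&\text{if }X\subseteq T^-,\\ \Delta^+&\text{if }X\supseteq T^+,\\ \Delta&\text{otherwise,}\end{cases}
\qquad
\Theta=\{Z\subseteq V:|Z|\le\ell',\ |Z\cap V_1|\le\ell\}.
\]
These families are down-sets, $\Delta_X$ grows with $X$, and
\begin{equation}\label{eq:theta}
\Theta\cap\Delta_{\max}=\Delta_{\min}.
\end{equation}
Hence $\cU=\{(X,Z):Z\in\Theta\cup\Delta_X\}$ is an up-set. It does not contain the empty coalition $(\emptyset,V)$. We show that $\cI\langle\cU\rangle$ has the required properties.

(Non-closed coalitions) A non-closed coalition $(X,Z)$ lies in $\cU$, so $|Z|\le49h$ or $Z\subseteq V_1$. By Hoeffding's inequality, such coalitions make up a fraction at most $e^{-h/50}+2^{-20h}\le2e^{-h/50}$.

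(Neutral coalitions) Let $A\subseteq V$ satisfy
\begin{equation}\label{eq:A}
|A|=k,\qquad |A\cap V_1|\le\ell.
\end{equation}
Since $|V|=2k$ and $|V_1|=2\ell$, every $k$-subset of $V$ or its complement satisfies~\eqref{eq:A}. The number of choices of $A$ is therefore at least $\frac12\binom{2k}{k}\ge 2^m/(4\sqrt{k})\ge2^{m-5}h^{-1/2}$. As there are $2^{m+10}$ coalitions, it suffices to prove that $S=(B,A)$ is neutral for each such $A$.

By~\eqref{eq:A}, a subset $Z$ of $A$ lies in $\Delta_{\max}$ exactly when $|Z|\le\ell$, and in $\Theta$ exactly when $|Z|\le\ell'$. In particular $S\notin\cU$, so $S$ is closed. The supersets of $S$ are the coalitions $(B\cup J,Z)$ with $Z\subseteq A$. Since $k$ is even,
\[
W_S(t)=\sum_{Z\subseteq A}(-1)^{|Z|}\,Q_Z(t),\qquad\text{where}\quad Q_Z(t)=\sum_J(-1)^{|J|}g_{(B\cup J,Z)}(t).
\]
We compute $Q_Z$ in three ranges, reading off the classes from Lemma~\ref{lem:operations}.

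\emph{Range $|Z|>\ell'$.} The coalition $(B\cup J,Z)$ lies outside $\cU$ and is alone in its class. Hence $Q_Z(t)=t^5(1-t)^5t^{m-|Z|}$, and this range contributes $P(t)$.

\emph{Range $\ell<|Z|\le\ell'$.} The class of $(B\cup J,Z)$ is $\{(X,Z):X\in[B\cup J]^*\}$. Hence $Q_Z(t)=t^{m-|Z|}W_B^*(t)=0$ by Proposition~\ref{prop:ten}.

\emph{Range $|Z|\le\ell$.} By~\eqref{eq:theta}, the class of $(B\cup J,Z)$ is
\[
\{(X,Z'):X\in[B\cup J]^*,\ Z'\in\Delta_X\}.
\]
It depends only on $[B\cup J]^*$, so~\eqref{eq:eight} applies. In the eight classes that occur in~\eqref{eq:eight}, we have $\Delta_X=\Delta$ except at $X=T^+$ and $X=T^-$. For the seven terms with $J\ne12$, this gives
\[
g_{(B\cup J,Z)}(t)=g^*_{B\cup J}(t)\,\frac{f_\Delta(t)}{|\Delta|}.
\]
For $J=12$, the class has $7|\Delta|+|\Delta^+|+|\Delta^-|=9|\Delta|$ members, and
\[
g_{(B\cup12,Z)}(t)=g^*_{B\cup12}(t)\,\frac{f_\Delta(t)}{|\Delta|}
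+\frac{t^7f_{\Delta^+\setminus\Delta}(t)-t^5f_{\Delta\setminus\Delta^-}(t)}{9|\Delta|}.
\]
By Proposition~\ref{prop:ten} and~\eqref{eq:tuning},
\[
Q_Z(t)=W_B^*(t)\,\frac{f_\Delta(t)}{|\Delta|}-\frac{P(t)}{M}=-\frac{P(t)}{M}.
\]
Since $\ell$ is even, $\sum_{j=0}^{\ell}(-1)^j\binom kj=\binom{k-1}{\ell}=M$. This range therefore contributes $-P(t)$.

The three contributions sum to zero, so $S$ is neutral.
\end{proof}

\subsection{The product}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Let $h=\lfloor n^{2/5}\rfloor$ and $r=\lfloor n/(100h+10)\rfloor$. Split $N$ into blocks $N_1,\dots,N_r$ of size $100h+10$ and a remainder $N_0$. Put the closure system of Proposition~\ref{prop:block} on each block and $2^{N_0}$ on the remainder, and let $\cL$ be the product. Let $\cO$ consist of those $S\in\cL$ for which $S\cap N_i$ is neutral in at least two blocks.

For $S\in\cO$, two factors of $W_S$ vanish on the diagonal. So do all partial derivatives of $W_S$, and thus $a(S)=0$.

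A full block is not neutral, because its polynomial equals $1$ at $t=1$. The empty coalition of a block is not neutral either, because its polynomial equals $1$ at $t=0$. Hence $\emptyset,N\notin\cO$. Moreover, each $S\in\cL$ is the intersection of the coalitions $S\cup(N\setminus N_i)$ for $0\le i\le r$. Each of these lies in $\cL$ and is neutral in at most one block, so it lies in $\cL\setminus\cO$. Consequently $\cC(\K)=\cL$ whenever $\cL\setminus\cO\subseteq\K\subseteq\cL$. By Proposition~\ref{prop:criterion}, every such $\K$ is determinate.

Now choose $S\subseteq N$ uniformly at random. Its parts $S\cap N_i$ are independent. If $S\notin\cO$, then either some part is not closed, or some $r-1$ of the blocks all have non-neutral parts. Therefore
\[
\Pr(S\notin\cO)\le2re^{-h/50}+r\exp\bigl(-2^{-15}(r-1)h^{-1/2}\bigr).
\]
Both $h$ and $rh^{-1/2}$ are of order $n^{2/5}$, which gives the bound on $|\cO|$.

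We have obtained $2^{|\cO|}$ determinate systems. An arbitrary set system $\K'$ agrees on $\cO$ with the determinate system $(\cL\setminus\cO)\cup(\K'\cap\cO)$. This proves the last two assertions.
\end{proof}

The construction does not depend on the particular weights of the Shapley value. Let $\K$ be one of the systems above, and let $w$ be the difference of two $\K$-uniform extensions of the same incomplete game. By~\eqref{eq:rep}, the multilinear extension of $w$ has zero gradient on the diagonal. That is,
\[
\sum_{S\subseteq N\setminus i}t^{|S|}(1-t)^{n-1-|S|}\bigl(w(S\cup i)-w(S)\bigr)=0
\]
for all $i$ and $t$. The marginal contributions of each player thus sum to zero over the coalitions of each size. Hence the two extensions also have the same Banzhaf value, and indeed the same payoffs under every semivalue.

\section{Comparison with Other Set Systems}\label{sec:comparison}

We now show that determinate systems are rare, first under the uniform distribution and then at other densities. Finally, we measure how far a typical determinate system lies from the intersection-closed ones.

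\subsection{All set systems}

\begin{theorem}\label{thm:rare}
For all sufficiently large $n$, we have $\rho_n\le2^{-2^{3n/4}}$.
\end{theorem}

Together with Theorem~\ref{thm:dense}, this gives~\eqref{eq:main}. The proof needs a lower bound on the number of essential coalitions and an upper bound on the number of non-closed ones. Call a coalition $F$ \emph{free} if all its subsets are closed. Since closed coalitions are stable under intersection, $F$ is free as soon as $F$ and all $F\setminus i$ with $i\in F$ are closed.

\begin{lemma}\label{lem:free}
If $F$ is free in a closure system $\cL$, then every nonempty $Y\subseteq F$ equals $S\cap F$ for some essential coalition $S$.
\end{lemma}

\begin{proof}
Let $w(S)=1$ if $S\cap F=Y$, and $w(S)=0$ otherwise. The dividends of $w$ are supported on subsets of $F$. Each of these is alone in its class, so $w$ is $\cL$-uniform. The marginal contributions of a player $i\in Y$ are nonnegative and not all zero, so $\phi_i(w)>0$. By~\eqref{eq:rep}, some essential $S$ has $w(S)\neq0$.
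\end{proof}

\begin{lemma}\label{lem:tail}
Let $\tau=2^{0.76n}$. A uniformly random set system has more than $\tau$ non-closed coalitions with probability at most $2^{-\tau/n^{O(\log n)}}$.
\end{lemma}

\begin{proof}
For a player $j$, consider the down-set
\[
\cD_j=\bigl\{Z\subseteq N\setminus j:\ j\in c\bigl(N\setminus(Z\cup j)\bigr)\bigr\}.
\]
The non-closed coalitions are exactly the sets $N\setminus(Z\cup j)$ with $j\in N$ and $Z\in\cD_j$, and none of them is known. If there are more than $\tau$ of them, then $|\cD_j|>\tau/n$ for some $j$.

We find a large part $\cD'$ of $\cD_j$ that has a short description. Start with the empty family. As long as some $Z\in\cD_j$ has at least $2n$ subsets outside $\cD'$, add all subsets of $Z$ to $\cD'$. If the final family has $x$ members, it is generated by at most $x/(2n)$ sets.

Let $q=\lceil\log_2(2n)\rceil$. If $Z\in\cD_j$ has at least $q$ elements, then deleting any $q$ of them gives a member $Z'$ of $\cD'$. Otherwise all $2^q\ge2n$ sets between $Z'$ and $Z$ would lie outside the down-set $\cD'$, and the process would not have stopped. Hence $|\cD_j|\le(x+1)(n+1)^q$, and so
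\[
x\ge x_0:=\frac{\tau}{n(n+1)^q}-1 .
\]

For given $j$ and $x$, there are at most $(2^n)^{x/(2n)}=2^{x/2}$ possible families $\cD'$. Each requires $x$ specified coalitions to be unknown, which has probability at most $2^{-x}$. The probability in question is thus at most $n\sum_{x\ge x_0}2^{-x/2}\le4n\,2^{-x_0/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rare}]
Let $\K$ be uniformly random. Fix a closure system $\cL$ with at most $\tau$ non-closed coalitions. At most $(n+1)\tau$ coalitions fail to be free in $\cL$. Put $s=\lceil0.77n\rceil$. Since $H(0.77)>0.77$, we have $\binom ns>(n+1)\tau$ for large $n$, so $\cL$ has a free coalition of size $s$. By Lemma~\ref{lem:free}, it has at least $2^s-2$ essential coalitions other than $\emptyset$ and $N$. Proposition~\ref{prop:criterion} now gives
\[
\Pr\bigl(\cC(\K)=\cL\text{ and $\K$ is determinate}\bigr)\le2^{-(2^s-2)}.
\]
There are at most $2^{(n+1)\tau}$ choices of $\cL$. Adding the bound of Lemma~\ref{lem:tail}, we get
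\[
\rho_n\le2^{(n+1)\tau-2^s+2}+2^{-\tau/n^{O(\log n)}}\le2^{-2^{3n/4}}
\]
for large $n$.
\end{proof}

\subsection{Random systems of other densities}

A uniformly random system contains about half of all coalitions, whereas in applications one may know very few coalitions or nearly all of them. Let $\K_p$ contain $\emptyset$ and $N$, and each other coalition independently with probability $p=p(n)$.

\begin{theorem}\label{thm:density}
The probability that $\K_p$ is determinate tends to zero if and only if $2^np(1-p)\to\infty$.
\end{theorem}

\begin{proof}
Suppose that $2^np(1-p)$ is bounded along a subsequence. Along it, $\K_p$ equals $\{\emptyset,N\}$ or $2^N$ with probability bounded away from zero, and both systems are determinate. Now assume $2^np(1-p)\to\infty$. By passing to subsequences, we may treat two cases separately.

(Case $2^np<n^{10}$) With probability $1-o(1)$, the number of known coalitions other than $\emptyset$ and $N$ lies between $2$ and $n^{11}$. Given this number, we may draw them as independent uniform subsets $S_1,S_2,\dots$ of $N$, at a cost of $o(1)$ in probability. With probability $1-o(1)$, the sets $S_1$ and $S_2$ are incomparable, $S_1\cup S_2\ne N$, and $T=S_1\cap S_2$ has at least $n/5$ elements. In that event, another $S_i$ contains $T$ with probability at most $n^{11}2^{-n/5}$. We may therefore assume that the only known supersets of $T$ are $S_1$, $S_2$ and $N$.

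We argue as in the example of the introduction. Spread a total dividend of $1$ evenly over each of the classes $[T]$ and $[N]$, and a total of $-1$ over each of $[S_1]$ and $[S_2]$. The resulting uniform game vanishes on $\K_p$, but it gives a positive payoff to every player outside $S_1\cup S_2$. Hence $\K_p$ is not determinate.

(Case $2^np\ge n^{10}$) Let $q\ge0$ be the least integer with $\pi:=(1-p)^{2^q}\le n^{-4}$. If $q\ge1$, then $n^{-8}<\pi\le e^{-p2^q}$, which implies $2^{n-q}>n^{10}/(8\ln n)$. If $q=0$, then $\pi2^{n-q}=(1-p)2^n$. In either case $\pi2^{n-q}\to\infty$.

Fix a coalition $F$ of size $n-q$. For each nonempty proper subset $Y$ of $F$, the event that no known $S$ has $S\cap F=Y$ has probability $\pi$, and these events are independent. For each $j\notin F$, the probability that no known coalition contains $F$ and avoids $j$ is $\sqrt\pi$. So, except with probability at most $n\sqrt\pi\le1/n$, the coalition $F$ is closed and each $F\setminus i$ is the intersection of $F$ with a known coalition. In that event $F$ is free.

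If $F$ is free and $\K_p$ is determinate, then by Lemma~\ref{lem:free} and Proposition~\ref{prop:criterion} every nonempty $Y\subseteq F$ equals $S\cap F$ for some known $S$. It follows that
\[
\Pr(\K_p\text{ is determinate})\le\frac1n+(1-\pi)^{2^{n-q}-2}\longrightarrow0.\qedhere
\]
\end{proof}

\subsection{Intersection-closed systems}

Alekseev~\cite{Alekseev} proved that the number of intersection-closed families of subsets of an $n$-element set is $2^{(1+o(1))\binom{n}{\lfloor n/2\rfloor}}$; see also~\cite{Pippenger}. This is $2^{o(2^n)}$, so by Theorem~\ref{thm:dense} they account for a vanishing share of the determinate systems. The same is true of the systems that are anywhere near them.

\begin{corollary}\label{cor:far}
Fix $0<\varepsilon<\frac12$. As $n\to\infty$, all but a vanishing proportion of the determinate systems $\K$ differ from every closure system in at least $(\frac12-\varepsilon)2^n$ coalitions. On such a system, the $\K$-uniform extensions of any incomplete game form an affine space of dimension at least $(\frac12-\varepsilon)2^n$ on which the Shapley value is constant.
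\end{corollary}

\begin{proof}
By Hoeffding's inequality, at most $2^{2^n}e^{-2\varepsilon^22^n}$ families differ from a given one in fewer than $(\frac12-\varepsilon)2^n$ coalitions. Summing over all closure systems gives at most $2^{(1-2\varepsilon^2+o(1))2^n}$ families. This is negligible compared with the $2^{(1-o(1))2^n}$ determinate systems. By Lemma~\ref{lem:cerny}, the space of uniform extensions has dimension $|\cC(\K)\setminus\K|$, which is the number of coalitions in which $\K$ differs from the closure system $\cC(\K)$.
\end{proof}

\section{Conclusions}

With many players, the UD-value is almost never unique if the known coalitions are chosen independently at random, unless the expected number of known or of unknown coalitions stays bounded. The upward trend reported in~\cite{Cerny} therefore cannot continue. Our bounds are asymptotic, and we have not recomputed the sampled proportions for five and six players.

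Uniqueness nevertheless places very little restriction on the shape of a set system. Once the status of a suitable vanishing fraction of the coalitions is fixed, the rest of the system can be arbitrary. Intersection-closedness, even in an approximate form, thus explains almost none of the cases in which the UD-value is unique.

We have determined the logarithm of the number of determinate systems to first order. The second-order term remains open: the bounds in~\eqref{eq:main} do not decide whether $\log_2(1/\rho_n)$ is $2^{n-o(n)}$ or exponentially smaller than $2^n$.

\end{document}
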